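\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\X}{\mat{X}}
\newcommand{\Y}{\mat{Y}}
\newcommand{\Z}{\mat{Z}}
\newcommand{\W}{\mat{W}}
\newcommand{\V}{\mat{V}}
\newcommand{\I}{\mat{I}}
\newcommand{\M}{\mat{M}}
\newcommand{\Pm}{\mat{P}}
\newcommand{\Zt}{\widetilde{\Z}}
\newcommand{\Vt}{\widetilde{\V}}
\newcommand{\Mt}{\widetilde{\M}}
\newcommand{\quant}{\mathcal{Q}_A}
\newcommand{\obj}{\mathcal{J}}
\newcommand{\agwc}{\obj_{\mathrm{AGWC}}}
\newcommand{\res}{\mathcal{R}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\round}{\operatorname{round}}
\newcommand{\sign}{\operatorname{sign}}

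\title{Characterizing LLM Quantization Error through the\\ Schatten-$2/3$ Norm of the Layer Output}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Output-preserving transformations are a standard tool for low-bit quantization of large language models, but it has not been known how far they can reduce the error of per-token round-to-nearest quantization.
Narita and Sato split the error of a linear layer into a weight compensation term and an orthogonal residual, and bounded the residual at the scale of the Frobenius norm of the layer output.
When rounding is modeled as independent noise, the optimum over all transformations is governed by the nuclear norm.
We show that deterministic rounding is governed by the Schatten-$2/3$ quasi-norm.
For every layer of input width $d$ whose output has singular values $\sigma_i$, there are an invertible transformation and ternary weights with $O(\log d)$ scales per output channel whose total squared error is at most $d^{-2+o(1)}(\sum_i\sigma_i^{2/3})^3$.
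This controls both terms of the decomposition, without dithering and without assumptions on the activations.
For an output of rank $r$, it is smaller than the independent-noise floor by a factor of at least $d^{1-o(1)}/r$ at any fixed bit-width.
When the activations have a persistent channel, a simpler construction bounds the residual with explicit constants.
A lower bound over all transformations and all weights shows that, at fixed bit-width, the law is optimal in the worst case up to $d^{o(1)}$ for every spectrum whose two largest singular values are comparable.
\end{abstract}

\section{Introduction}

Post-training quantization of a large language model (LLM) usually treats one linear layer at a time.
The input is first expressed in new coordinates, for example by channel scaling or rotation~\citep{smoothquant,quarot,spinquant}.
Each token is then rounded to the nearest point of its own uniform grid, and the quantized weights are fitted to the full-precision output~\citep{gptq,gptaq}.
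\citet{narita} separate the resulting error into a term that the weights can reduce and an orthogonal residual that they cannot.
Their main theorem bounds this residual for scaled, signed Hadamard rotations.
It leaves open how small the residual can be under the best transformation, and whether the weight term can be made equally small.

A sharp answer is available when rounding errors are replaced by independent noise.
The optimal error is then proportional to $\|\Y\|_*^2/d$ up to a logarithm, where $\Y$ is the layer output and $d$ is the input width~\citep{sao-floor}.
Actual rounding errors, however, are functions of the input, and the transformation determines how they are correlated.
Averaging $m$ independently perturbed copies of a number reduces the squared error by a factor of $m$.
Averaging $m$ copies whose rounding thresholds interleave reduces it by $m^2$.

In this paper, we show that a linear transformation can realize nearly all of the second gain on arbitrary data.
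The obstacle is that a linear map cannot add constant offsets, while the quantization step changes from token to token.
We reserve a few coordinates to control the step, and then use an integral identity to recover linear functions from thresholded projections.
Distributing the remaining coordinates among the singular directions of $\Y$ leads to the exponent $2/3$.

The paper makes four contributions.
\begin{itemize}
\item We bound the whole quantization error of every layer by $d^{-2+o(1)}(\sum_i\sigma_i^{2/3})^3$, using the unmodified round-to-nearest activation quantizer and ternary weights (Theorem~\ref{thm:main}).
\item We show that this bound is out of reach both for scaled Hadamard rotations and for any transformation under independent noise (Proposition~\ref{prop:limits}).
\item We use a persistent channel to obtain a residual bound with explicit constants and optimal dependence on the bit-width (Theorem~\ref{thm:persistent}).
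\item We prove a lower bound that holds for all transformations and all weights, and conclude that the exponent $2/3$ cannot be lowered (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Work}

\paragraph{Post-training weight-activation quantization.}
GPTQ fits quantized weights to calibration data~\citep{gptq}, and GPTAQ also accounts for errors in the layer input~\citep{gptaq}.
The projection identity that isolates the uncorrectable part of an input error appears in CoreQ~\citep{coreq} and in \citet{narita}, whose setting we adopt.
Other work changes the activation quantizer.
\citet{op} determine rate-distortion limits for matrix multiplication with general codes.
\citet{sao-round} obtain cancellation for low-rank weights by coordinating the rounding decisions of each token at run time.
In our setting every coordinate is rounded to nearest, and all cancellation must be built into one fixed matrix.

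\paragraph{Output-preserving transformations.}
Practical transformations include diagonal scalings~\citep{smoothquant}, rotations~\citep{quarot,spinquant}, and learned non-orthogonal maps~\citep{flatquant}.
WUSH~\citep{wush} and CAT~\citep{cat} derive closed-form transformations from stochastic models of rounding.
Closest to our question, \citet{sao-floor} prove that independent dither forces an error of order $\|\Y\|_*^2/d$, and that an invertible transformation attains their leading-order bound up to a logarithm.
Their model excludes correlated deterministic errors.
An earlier dithered analysis with an optimized linear decoder is due to \citet{task}.
Guarantees for randomized Hadamard rotations are given by \citet{benbasat} and, with dither, by \citet{lmw}.

\paragraph{Redundant scalar quantization.}
For frames of redundancy $m$, counting cells of a hyperplane arrangement bounds the mean squared error below by order $m^{-2}$.
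Linear reconstruction under white noise gives $m^{-1}$, and the faster rate is usually sought by nonlinear reconstruction~\citep{tv,gvt}.
For unit-norm tight frames with canonical linear reconstruction, the rounding error need not even tend to zero~\citep{wangxu}.
Our lower bound adapts the counting argument to a data-dependent step.
Our upper bounds also borrow known tools.
Interleaving thresholds is a form of deterministic dither~\citep{cd}, and \citet{ocs} use Hermite's identity to split network channels without adding rounding error.
Ridge approximation with few directions and many thresholds per direction is used by \citet{petrushev}.
We round weights by first-order Sigma-Delta quantization~\citep{bpy} with a random offset.

\section{Problem Setting}
\label{sec:setting}

We recall the local objective and its decomposition, and then introduce a scale on which the different bounds can be compared.

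\subsection{Local Weight-Activation Quantization}

A layer consists of activations $\X\in\R^{T\times d}$ and weights $\W\in\R^{d'\times d}$, with output $\Y=\X\W^\top$.
An invertible $\Pm\in\R^{d\times d}$ replaces them by $\Z=\X\Pm$ and $\V=\W\Pm^{-\top}$.
For a bit-width $b_A\ge2$, put $q=2^{b_A-1}-1$.
The quantized activations $\Zt=\quant(\Z)$ are
\begin{align}
\label{eq:quantizer}
\Zt_{t,j}=\Delta_t\round\bigl(\Z_{t,j}/\Delta_t\bigr),
\qquad
\Delta_t=\|\Z_{t,:}\|_\infty/q .
\end{align}
Here $\round$ is any fixed nearest-integer function, and zero rows are mapped to zero.
For quantized weights $\Vt$, the objective and the orthogonal residual are
\begin{align}
\obj(\Pm,\Vt)=\frac1T\bigl\|\Zt\Vt^\top-\Y\bigr\|_F^2,
\qquad
\res(\Pm)=\frac1T\bigl\|(\I-\Zt\Zt^\dagger)\Y\bigr\|_F^2
=\frac1T\min_{\M\in\R^{d\times d'}}\bigl\|\Zt\M-\Y\bigr\|_F^2 .
\end{align}
Projecting onto the column space of $\Zt$ gives
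\begin{align}
\label{eq:decomposition}
\obj(\Pm,\Vt)=\agwc(\Pm,\Vt)+\res(\Pm),
\qquad
\agwc(\Pm,\Vt)=\frac1T\bigl\|\Zt(\Vt^\top-\Zt^\dagger\Y)\bigr\|_F^2 .
\end{align}
Since $(\I-\Zt\Zt^\dagger)(\Zt-\Z)\V^\top=-(\I-\Zt\Zt^\dagger)\Y$, these are the activation-guided weight compensation (AGWC) term and the residual of \citet{narita}.

Their Theorem~1 treats $\Pm=\mat{\Lambda}^{-1}\mat{D}\mat{H}^\top$, where $\mat\Lambda$ is positive diagonal, $\mat D$ is a diagonal sign matrix, and $\mat H$ is a normalized Hadamard matrix.
Write $\X=\X^{\mathrm{co}}+\X^{\mathrm{reg}}$, where the persistent outlier part $\X^{\mathrm{co}}$ has identical rows.
The theorem states that
\begin{align}
\label{eq:ns}
T\res(\Pm)\le\frac{d\,\|\W\mat\Lambda\|_2^2}{4q^2}
\Biggl(\Bigl(\sum_t\|\X^{\mathrm{co}}_{t,:}\Pm\|_\infty^2\Bigr)^{1/2}
+\Bigl(\sum_t\|\X^{\mathrm{reg}}_{t,:}\Pm\|_\infty^2\Bigr)^{1/2}\Biggr)^2 .
\end{align}
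It gives no bound on $\agwc$.

To bound that term we need a weight format.
We call $\Vt$ \emph{ternary with $\beta$ groups} if its columns can be partitioned into at most $\beta$ groups so that the entries of row $o$ in group $h$ lie in $\{-\delta_{h,o},0,\delta_{h,o}\}$.
Such weights are representable in any symmetric format of at least two bits with the same groups.
The case $\beta=1$ is per-output-channel quantization.

\subsection{A Spectral Scale for Error Bounds}

Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the nonzero singular values of $\Y$, so that $r\le d$.
We assume $\Y\ne\mat0$ throughout.
For $p>0$, define
\begin{align}
\Sch_p(\Y)=d\,\Bigl(\frac1d\sum_{i=1}^r\sigma_i^p\Bigr)^{2/p}.
\end{align}
This quantity is nondecreasing in $p$.
The three values that we need are
\begin{align}
\Sch_2(\Y)=\|\Y\|_F^2,
\qquad
\Sch_1(\Y)=\frac{\|\Y\|_*^2}{d},
\qquad
\Sch_{2/3}(\Y)=\frac1{d^2}\Bigl(\sum_i\sigma_i^{2/3}\Bigr)^3 .
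\end{align}
H\"older's inequality gives
\begin{align}
\label{eq:holder}
\Sch_{2/3}(\Y)\le\frac rd\,\Sch_1(\Y)\le\frac{r^2}{d^2}\,\Sch_2(\Y).
\end{align}

\section{Upper and Lower Bounds for Quantization Error}
\label{sec:results}

We begin with the bound for arbitrary layers and compare it with earlier bounds.
We then sharpen the residual bound for layers with a persistent channel, and finish with the lower bound.

\subsection{A Schatten-\texorpdfstring{$2/3$}{2/3} Bound on Both Error Terms}

\begin{theorem}[Schatten-$2/3$ error bound]
\label{thm:main}
For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that the following hold for every layer $(\X,\W)$ and every $b_A\ge2$.
\begin{enumerate}
\item[(a)] There are an invertible $\Pm$ and weights $\Vt$, ternary with $1+\lfloor\log_2d\rfloor$ groups, such that
\begin{align}
\obj(\Pm,\Vt)=\agwc(\Pm,\Vt)+\res(\Pm)\le\frac{C_\varepsilon d^{\varepsilon}}{T}\,\Sch_{2/3}(\Y).
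\end{align}
\item[(b)] There are an invertible $\Pm$ and weights $\Vt$, ternary with one group, such that
\begin{align}
\obj(\Pm,\Vt)\le\frac{C_\varepsilon d^{\varepsilon}}{T}\cdot\frac{r^3\sigma_1^2}{d^2}.
\end{align}
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

The bound depends on the layer only through the spectrum of its output.
It allows arbitrary outlier channels and outlier tokens, and the factor $C_\varepsilon d^\varepsilon$ does not grow with $T$ or $d'$.
When the nonzero singular values are comparable, part~(b) gives the bound of part~(a) with a single scale per output channel.

The transformation creates two kinds of coordinates.
A constant number of \emph{anchor} coordinates hold an amplified random sketch of the token, and they determine $\Delta_t$ except on a rare event.
Every other coordinate mixes one output direction with the sketch and acts as a threshold test.
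With about $m$ tests, a fixed linear combination recovers the direction to accuracy $d^{o(1)}/m$.
Minimizing $\sum_i\sigma_i^2/m_i^2$ subject to $\sum_im_i=d$ gives $m_i\propto\sigma_i^{2/3}$ and the value $\Sch_{2/3}(\Y)$.

\subsection{Comparing with Hadamard Rotation and Independent Noise}

The next proposition places the earlier approaches on the scale $\Sch_p$.
Its last part extends the argument of \citet{sao-floor} to compensated weights.

\begin{proposition}[Limits of Hadamard rotation and of independent noise]
\label{prop:limits}
There is an absolute constant $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For every layer and all $\mat\Lambda,\mat D$, the right side of Eq.~\eqref{eq:ns} is at least $\Sch_2(\Y)/(4q^2)$.
\item[(b)] For every $q$ and every Hadamard order $d\ge4$, there is a layer with $\Sch_{2/3}(\Y)=4\Sch_2(\Y)/d^2$ on which $T\res(\mat\Lambda^{-1}\mat D\mat H^\top)\ge c\,\Sch_2(\Y)/q^2$ for all $\mat\Lambda,\mat D$.
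\item[(c)] Let $\mat A$ have independent centered entries with $\operatorname{Var}(\mat A_{t,j})=\Delta_t^2/12$.
For every layer, every invertible $\Pm$, and every fixed real matrix $\M$,
\begin{align}
\E\bigl\|(\Z+\mat A)\M-\Y\bigr\|_F^2\ge\frac{\Sch_1(\Y)}{1+12q^2}.
\end{align}
\end{enumerate}
\end{proposition}

Appendix~\ref{app:limits} contains the proof.

\begin{table}[t]
\centering
\caption{Order of the total squared error at fixed bit-width, omitting factors $d^{o(1)}$. The two middle columns are the best values that those approaches can give.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lccc}
\toprule
Output spectrum & Eq.~\eqref{eq:ns}: $\Sch_2$ & Independent noise: $\Sch_1$ & Theorem~\ref{thm:main}: $\Sch_{2/3}$\\
\midrule
$\sigma_i=1$ for $i\le r$ & $r$ & $r^2/d$ & $r^3/d^2$\\
$\sigma_i=i^{-5/4}$ for $i\le d$ & $1$ & $d^{-1}$ & $d^{-3/2}$\\
$\sigma_i=i^{-2}$ for $i\le d$ & $1$ & $d^{-1}$ & $d^{-2}$\\
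\bottomrule
\end{tabular}
\end{table}

Fix the bit-width.
By Eq.~\eqref{eq:holder}, Theorem~\ref{thm:main} is smaller than Eq.~\eqref{eq:ns} by a factor of at least $d^{2-o(1)}/r^2$, and smaller than the independent-noise floor by a factor of at least $d^{1-o(1)}/r$.
The second comparison holds even if the noise model is granted full-precision weights.
Table~\ref{tab:comparison} shows that spectral decay also gives a polynomial gain at full rank.
For a flat spectrum of full rank the three quantities coincide, and there is no gain.
Part~(b) shows that no sharper analysis of scaled Hadamard rotations could give Theorem~\ref{thm:main}.

\subsection{Explicit Residual Bounds from a Persistent Channel}

A channel that stays away from zero can serve as the anchor by itself.
This gives a much simpler construction, which also uses the full range of the quantizer.

\begin{theorem}[Residual bound with a persistent channel]
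\label{thm:persistent}
Let $a\in\R^T$ be a unit vector in the column space of $\X$ with no zero entry.
Let $\Y_\perp=(\I-aa^\top)\Y=\sum_{i=1}^k s_iu_iv_i^\top$ be a singular value decomposition with $s_i>0$, so that $k\le d-1$.
Put $\mu=\max_{t,i}|(u_i)_t|/|a_t|$, with $\mu=1$ if $k=0$.
Then
\begin{align}
\label{eq:persistent}
\inf_{\Pm}T\res(\Pm)\le\frac{\mu^2}{(2q-1)^2(d-k)^2}\Bigl(\sum_{i=1}^ks_i^{2/3}\Bigr)^3 .
\end{align}
In particular, the infimum is at most $4\mu^2\Sch_{2/3}(\Y_\perp)/(2q-1)^2$ when $k\le d/2$.
For every $k$,
\begin{align}
\label{eq:persistent-all}
\inf_{\Pm}T\res(\Pm)\le4\Bigl(1+\frac{\mu^2}{(2q-1)^2}\Bigr)\Sch_{2/3}(\Y_\perp).
\end{align}
\end{theorem}

Appendix~\ref{app:persistent} contains the proof.

The condition $k\le d/2$ holds whenever $d'\le d/2$, as in the feed-forward down projections of Llama models.
Suppose that one channel stays between $1/2$ and $3/2$ times its persistent level, and let $a$ be that channel, normalized.
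Then $\mu\le3\sqrt T\max_i\|u_i\|_\infty$, the usual incoherence of the singular vectors up to a factor of three.
If the channel is exactly constant, then $\Y_\perp=(\I-aa^\top)\X^{\mathrm{reg}}\W^\top$.
In that case the number and size of the persistent outliers, which enter Eq.~\eqref{eq:ns}, disappear from the bound.

\subsection{A Lower Bound for All Transformations}

\begin{theorem}[Residual lower bound]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property.
Let $d\ge3$, $2\le r\le d$, and $K=\lceil\log_2(qd)\rceil$.
For all $\sigma_1\ge\dots\ge\sigma_r>0$, there is a layer of input width $d$ whose output has these singular values and on which every invertible $\Pm$ satisfies
\begin{align}
\label{eq:lower}
T\res(\Pm)\ge\frac{c}{q^2d^2}\max\Bigl\{\sigma_2^2,\ \max_{K\le k\le r}k^3\sigma_k^2\Bigr\}
\ge\frac{c}{8K^3q^2d^2}\Bigl(\sum_{i=2}^r\sigma_i^{2/3}\Bigr)^3 .
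\end{align}
The inner maximum is omitted if $K>r$.
If $r<d$, the layer has a constant channel, for which $\Y_\perp=\Y$ and $\mu\le\sqrt3$ in Theorem~\ref{thm:persistent}.
\end{theorem}

Appendix~\ref{app:lower} contains the proof.

Because $\obj\ge\res$, the bound applies to all weights, quantized or not.
Suppose that $q\le d^{o(1)}$ and $\sigma_1=O(\sigma_2)$.
Theorems~\ref{thm:main} and~\ref{thm:lower} then give
\begin{align}
\label{eq:law}
\sup_{\X,\W}\ \inf_{\Pm}\ T\res(\Pm)=d^{-2\pm o(1)}\Bigl(\sum_i\sigma_i^{2/3}\Bigr)^3,
\end{align}
where the supremum runs over layers of input width $d$, with any number of tokens, whose output has the given singular values.
The same holds for $T\obj$ minimized over $\Pm$ and over weights in the format of Theorem~\ref{thm:main}(a).

Taking $r=2$ and $\sigma_1=\sigma_2$ shows that Theorem~\ref{thm:main} fails if $\Sch_{2/3}$ is replaced by $\Sch_p$ for any $p<2/3$.
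For a flat spectrum with $K\le r\le d/2$, Theorems~\ref{thm:persistent} and~\ref{thm:lower} agree up to an absolute constant, and the optimal $T\res$ of the constructed layer is $\Theta\bigl(r^3\sigma_1^2/(q^2d^2)\bigr)$.
The lower bound must treat $\sigma_1$ separately.
The quantizer preserves the largest coordinate of each token exactly, so an output of rank one has $\inf_\Pm\res(\Pm)=0$.

\section{Conclusion}

We studied the smallest error that an output-preserving transformation can achieve under per-token round-to-nearest quantization.
Scaled Hadamard rotations are limited in the worst case by $\Sch_2$, and independent noise is limited by $\Sch_1$.
Deterministic rounding attains $\Sch_{2/3}$ up to $d^{o(1)}$, for both terms of the error decomposition, and no smaller exponent is possible.

These results describe what is attainable in principle, and we report no experiments.
The transformations are dense, may be badly conditioned, and can cost as much to apply as the layer itself.
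The constant $C_\varepsilon$ is not optimized, so Theorem~\ref{thm:main} is an asymptotic improvement in $d$, and the layers in Theorem~\ref{thm:lower} use a number of tokens exponential in $r$.
It remains open whether the factor $q^{-2}$ of Theorem~\ref{thm:persistent} can be obtained without a persistent channel, and how much of the gain is available to fast transformations.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI model.

\appendix

\section{A Threshold View of Round-to-Nearest}
\label{app:threshold}

This appendix proves three lemmas about the quantizer.
The first lets us design the transformed activations without regard to invertibility.
The second recovers a linear function from threshold tests, and the third limits the accuracy of any such recovery.

\subsection{Removing the Invertibility Constraint}

Call $\Zt_0$ a \emph{nearest rounding} of $\Z_0$ if it is given by Eq.~\eqref{eq:quantizer} with ties broken arbitrarily, entry by entry.

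\begin{lemma}
\label{lem:limit}
Suppose that the columns of $\Z_0\in\R^{T\times d}$ lie in the column space of $\X$.
Then there are invertible matrices $\Pm_n$ such that $\quant(\X\Pm_n)$ converges to a nearest rounding of $\Z_0$.
\end{lemma}

\begin{proof}
Write $\Z_0=\X\Pm_0$.
The matrix $\Pm_n=\Pm_0+\I/n$ is invertible for large $n$.
The integers produced by Eq.~\eqref{eq:quantizer} form a matrix in the finite set $\{-q,\dots,q\}^{T\times d}$, so along a subsequence this matrix is a constant $\mat N$.
The steps $\Delta_t$ converge to those of $\Z_0$, and the inequalities $|\Z_{t,j}-\Delta_t\mat N_{t,j}|\le\Delta_t/2$ pass to the limit.
\end{proof}

Every nearest rounding has two further properties.
Since $0$ is a grid point, $|\tilde z-z|\le|z|$ and hence $|\tilde z|\le2|z|$.
Also, within one row, $z>z'$ implies $\tilde z\ge\tilde z'$.

\subsection{Linear Recovery from Thresholds}

Rounding erases every input smaller than half a step, so recovery is impossible near the origin.
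It is possible on a spherical shell.

\begin{lemma}
\label{lem:shell}
For every even $s\ge2$ there is a constant $C_1$ with the following property.
For each integer $d\ge1$, there are unit vectors $\theta_1,\dots,\theta_L\in\R^{s+1}$ with $L\le C_1d^{1/s}$ such that, for each integer $1\le m\le d$, some coefficients $\omega^{(m)}_{l,j}$ satisfy
\begin{align}
\label{eq:omega}
|\omega^{(m)}_{l,j}|\le\frac{C_1}{m},
\qquad
\sum_{l=1}^L\sum_{j=1}^m|\omega^{(m)}_{l,j}|\le C_1,
\end{align}
and, with ties broken arbitrarily,
\begin{align}
\label{eq:shell}
\Biggl|\sum_{l=1}^L\sum_{j=1}^m\omega^{(m)}_{l,j}\round\Bigl(\frac{\langle\theta_l,y\rangle}{1+j/m}\Bigr)-y_1\Biggr|\le\frac{C_1}{m}
\qquad\text{whenever }\tfrac34\le\|y\|_2\le1 .
\end{align}
\end{lemma}

\begin{proof}
Constants $C$ in this proof depend only on $s$.

\paragraph{An exact identity.}
Put $k=(s-2)/2$, and let $\theta$ be uniform on the unit sphere of $\R^{s+1}$.
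Each coordinate of $\theta$ has density $c_s(1-t^2)^k$ on $[-1,1]$.
Fix a smooth function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$, and define
\begin{align}
\psi(w)=\chi(w)\,w^{(s+1)/2}\quad(w\ge0),
\qquad
\varphi(v)=\frac{\sign(v)\,\psi^{(k+1)}(v^2)}{c_s\,k!}.
\end{align}
The function $\varphi$ is smooth and odd, and it vanishes on $[-1/2,1/2]$.
Let $R=\|y\|_2>0$.
By rotational symmetry and the substitution $w=R^2t^2$,
\begin{align}
\E\bigl[\theta\,\varphi(\langle\theta,y\rangle)\bigr]
&=\frac yR\cdot2c_s\int_0^1t\,\varphi(Rt)(1-t^2)^k\,dt\\
&=\frac{y}{R^{s+1}}\cdot\frac1{k!}\int_0^{R^2}\psi^{(k+1)}(w)(R^2-w)^k\,dw
=\chi(R^2)\,y .
\end{align}
The last step is Taylor's formula for $\psi$, which vanishes near $0$.
The expectation therefore equals $y$ when $R\ge3/4$.

\paragraph{Finitely many directions.}
Let $D=\lceil d^{1/(s(s+1))}\rceil$.
Jackson's theorem states that a $C^n$ function on $[-1,1]$ is within $O(D^{-n})$ of a polynomial of degree at most $D$ in the uniform norm.
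Taking $n=s(s+1)$ gives such a polynomial $p$ with $|\varphi-p|\le C/d$ on $[-1,1]$.

There are at most $(D+2)^{s+1}$ monomials in $\theta$ of degree at most $D+1$.
The vector of their expectations lies in the convex hull of their values on the sphere.
By Carath\'eodory's theorem, there are $L\le(D+2)^{s+1}+1\le Cd^{1/s}$ unit vectors $\theta_l$ and probability weights $\pi_l$ that reproduce all these expectations.
This rule is exact for $\theta\mapsto\theta\,p(\langle\theta,y\rangle)$.
Replacing $p$ by $\varphi$ on both sides gives
\begin{align}
\label{eq:cubature}
\Bigl|\sum_l\pi_l(\theta_l)_1\,\varphi(\langle\theta_l,y\rangle)-y_1\Bigr|\le\frac Cd
\qquad\text{for }\tfrac34\le\|y\|_2\le1 .
\end{align}

\paragraph{Finitely many thresholds.}
Put $t_j=(1+j/m)/2$ for $0\le j\le m$, and let $|v|\le1$.
For $j\ge1$, the integer $\round(v/(2t_j))$ equals $\sign(v)$ if $|v|>t_j$, equals $0$ if $|v|<t_j$, and is one of the two at a tie.
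Let $j^*$ be the last index at which it is nonzero, with $j^*=0$ if there is none.
Since $\varphi(t_0)=0$,
\begin{align}
\sum_{j=1}^m\bigl(\varphi(t_j)-\varphi(t_{j-1})\bigr)\round\Bigl(\frac v{2t_j}\Bigr)=\sign(v)\,\varphi(t_{j^*}).
\end{align}
If $|v|<1/2$, this sum and $\varphi(v)$ are both zero.
Otherwise $0\le|v|-t_{j^*}\le1/(2m)$, so the sum is within $C/m$ of $\varphi(v)$.
Set $\omega^{(m)}_{l,j}=\pi_l(\theta_l)_1\bigl(\varphi(t_j)-\varphi(t_{j-1})\bigr)$.
Then $|\omega^{(m)}_{l,j}|\le C\pi_l/m$, which gives Eq.~\eqref{eq:omega}.
Eq.~\eqref{eq:shell} follows from Eq.~\eqref{eq:cubature} and $m\le d$.
\end{proof}

\subsection{Limits of Recovery on a Grid}

Let $G_n=\{1,\dots,n\}-(n+1)/2$ be the centered grid with unit spacing.

\begin{lemma}
\label{lem:grid}
Let $z:\R^k\to\R^D$ be affine with values written as rows, and let $\M\in\R^{D\times k}$.
Let $\mathcal E$ be the average of $\|\quant(z(\xi))\M-\xi\|_2^2$ over $\xi\in G_n^k$.
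\begin{enumerate}
\item[(a)] If $k=2$, $n=32qD$, and $z$ has no zero, then $\mathcal E\ge1/24$.
\item[(b)] If $\max\{2,\log_2(qD)\}\le k\le D$ and $n\ge C_0\,qD/k$, then $\mathcal E\ge k/8$. Here $C_0$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\quant(z(\xi))=\Delta(\xi)N(\xi)$, where $N(\xi)\in\{-q,\dots,q\}^D$ is the integer code.
Points with the same code $N$ are reconstructed on a common line through the origin, one that contains $N\M$.

\paragraph{Two dimensions.}
The function $\Delta=\|z\|_\infty/q$ is positive and convex.
For $1\le\nu\le q$, the set $\{\pm N_j\ge\nu\}$ is a strict or non-strict superlevel set of the concave function $\pm z_j-(\nu-\frac12)\Delta$, so it is convex.
These $2qD$ sets determine the code.
Hence the code changes at most $4qD$ times along any line.

Partition $G_n^2$ into $n^2/4$ squares of four points each.
Their bottom and left edges lie on $n$ lines in total, so the code changes along such an edge in at most $4qDn=n^2/8$ squares.
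In each of the other squares, of which there are at least $n^2/8$, a translate of $\{(0,0),(1,0),(0,1)\}$ has a single code.
The centered scatter matrix of these three points has eigenvalues $1$ and $1/3$, so their squared distances to any line sum to at least $1/3$.
Thus $\mathcal E\ge1/24$.

\paragraph{Higher dimensions.}
Put $R=qD/k$.
When $\Delta(\xi)>0$, the code is determined by the signs of the $2qD$ affine functions
\begin{align}
(\xi,\eta)\mapsto z_j(\xi)-\lambda\eta,
\qquad
\lambda\in\{\pm\tfrac12,\dots,\pm(q-\tfrac12)\},
\end{align}
at the point $(\xi,\Delta(\xi))\in\R^{k+1}$.
The largest number $f(m,\kappa)$ of sign patterns of $m$ affine functions on $\R^\kappa$, zeros included, satisfies $f(m,\kappa)\le f(m-1,\kappa)+2f(m-1,\kappa-1)$.
Hence $f(m,\kappa)\le\sum_{j\le\kappa}2^j\binom mj\le(2em/\kappa)^\kappa$ for $m\ge\kappa$.
All reconstructions therefore lie on at most $(11R)^{k+1}$ lines through the origin.
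This includes the reconstruction $0$ that occurs when $\Delta(\xi)=0$.

Fix one line.
The grid projects into a segment of it of length $n\sqrt k$, which we divide into $n$ equal pieces.
A grid point within $\sqrt k/2$ of the line is within $\sqrt k$ of the midpoint of some piece.
The unit cube centered at that grid point then lies in the ball of radius $3\sqrt k/2$ about the midpoint, and this ball has volume at most $(\frac32\sqrt{2\pi e})^k\le7^k$.
So at most $n7^k$ grid points are within $\sqrt k/2$ of the line.

Take $C_0=77\cdot16\cdot1694$.
Since $k\ge2$ and $R^2\le4^k\le16^{k-1}$,
\begin{align}
2\cdot7^k(11R)^{k+1}=1694R^2(77R)^{k-1}\le(C_0R)^{k-1}\le n^{k-1}.
\end{align}
At least half of the $n^k$ grid points are therefore farther than $\sqrt k/2$ from all the lines, and $\mathcal E\ge k/8$.
\end{proof}

\section{Proofs for Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:main}}
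\label{app:main}

\begin{proof}
Fix an even integer $s\ge\max\{2,22/\varepsilon\}$.
Constants $C$ depend only on $s$.
Let $I_1,\dots,I_\beta$ be any partition of $\{1,\dots,r\}$ into nonempty blocks, and put
\begin{align}
n_h=|I_h|,
\qquad
\tau_h=\max_{i\in I_h}\sigma_i,
\qquad
\alpha=\sum_hn_h\tau_h^{2/3}.
\end{align}
We construct an invertible $\Pm$ and weights $\Vt$, ternary with $\beta$ groups, such that
\begin{align}
\label{eq:block}
T\obj(\Pm,\Vt)\le C\beta\,d^{11/s}\,\alpha^3/d^2 .
\end{align}
A single block gives part~(b).
For part~(a), take $I_h=\{i\le r:2^{h-1}\le i<2^h\}$.
Then $\beta\le1+\lfloor\log_2d\rfloor=O_\varepsilon(d^{\varepsilon/2})$, and monotonicity of the $\sigma_i$ gives $\alpha\le2\sum_i\sigma_i^{2/3}$.

Fix a finite set $\mathcal N$ of unit vectors in $\R^s$, depending only on $s$, such that $\max_{\nu\in\mathcal N}|\langle\nu,b\rangle|\ge0.9\|b\|_2$ for all $b$.
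If $d<2|\mathcal N|$, then $\Pm=\I$ and $\Vt=\mat0$ satisfy Eq.~\eqref{eq:block}, because $\|\Y\|_F^2\le\alpha^3$.
We may therefore assume $d\ge2|\mathcal N|$.

\paragraph{Allocation of coordinates.}
Take $\theta_1,\dots,\theta_L$ from Lemma~\ref{lem:shell}, and define
\begin{align}
\label{eq:allocation}
x_h=\frac{d\,\tau_h^{2/3}}{2L\alpha},
\qquad
m_h=\lfloor x_h\rfloor,
\qquad
\Phi=\sum_h\frac{n_h\tau_h^2}{x_h^2}=\frac{4L^2\alpha^3}{d^2}.
\end{align}
Then $\sum_hn_hLm_h\le d/2$.
Call block $h$ \emph{active} if $m_h\ge1$.
Active blocks satisfy $1/m_h\le2/x_h$, and the others satisfy $1\le1/x_h$.

\paragraph{Signals and anchors.}
Write the singular value decomposition by blocks as $\Y=\sum_h\mat U_h\mat\Sigma_h\mat R_h^\top$.
Independently for each $h$, draw a Haar orthogonal matrix $\mat O_h\in\R^{n_h\times n_h}$ and an independent standard Gaussian matrix $\mat\Gamma_h\in\R^{n_h\times s}$.
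With $g=d^{3/s}$, set
\begin{align}
\mat F_h=\mat U_h\mat O_h,
\qquad
\mat G_h=\mat O_h^\top\mat\Sigma_h\mat R_h^\top,
\qquad
\mat B=g\sum_hn_h^{-1/2}\,\mat U_h\mat\Gamma_h .
\end{align}
Thus $\Y=\sum_h\mat F_h\mat G_h$, $\|\mat G_h\|_2=\tau_h$, and $\mat G_h\mat G_{h'}^\top=\mat0$ for $h\ne h'$.
Index the columns of $\mat F_h$ and the rows of $\mat G_h$ by $I_h$, and write their entries as $F_{t,i}$ and $G_{i,o}$.
Let $b_t\in\R^s$ be row $t$ of $\mat B$, and put
\begin{align}
f_t=\max_{i\le r}|F_{t,i}|,
\qquad
\gamma_{h,o}=\max_{i\in I_h}|G_{i,o}| .
\end{align}
Call token $t$ \emph{exceptional} if $\|b_t\|_2<2f_t$.
The error will be controlled by
\begin{align}
\Theta=\sum_t\|b_t\|_2^2+d^2\sum_{t\text{ exceptional}}f_t^2,
\qquad
\Omega=\sum_{h\text{ active}}\frac{n_h}{m_h^2}\sum_o\gamma_{h,o}^2 .
\end{align}

\paragraph{Moment bounds.}
For $u$ uniform on the unit sphere of $\R^n$ and fixed $w\in\R^n$,
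\begin{align}
\label{eq:moment}
\E\langle w,u\rangle^{2k}=\frac{(2k-1)!!\,\|w\|_2^{2k}}{n(n+2)\cdots(n+2k-2)}\le(2k-1)!!\,\bigl(\|w\|_2^2/n\bigr)^k .
\end{align}
Let $\rho_t^2=\sum_h\|(\mat U_h)_{t,:}\|_2^2/n_h$, so that $\sum_t\rho_t^2=\beta$.
Tokens with $\rho_t=0$ contribute nothing to $\Theta$.
For the others, $b_t$ is centered Gaussian with covariance $g^2\rho_t^2\I$ and is independent of $f_t$.
Bounding its density by the value at the origin gives
\begin{align}
\Pr(t\text{ is exceptional}\mid f_t)\le C\bigl(f_t/(g\rho_t)\bigr)^s .
\end{align}
Each column of $\mat O_h$ is uniform on the sphere, so Eq.~\eqref{eq:moment} gives $\E f_t^{s+2}\le\sum_i\E F_{t,i}^{s+2}\le Cd\rho_t^{s+2}$.
Therefore
\begin{align}
\E\bigl[f_t^2\,\mathbf 1\{t\text{ is exceptional}\}\bigr]\le Cd\,g^{-s}\rho_t^2=Cd^{-2}\rho_t^2 .
\end{align}
Together with $\E\|b_t\|_2^2=sg^2\rho_t^2$, this yields $\E\Theta\le C\beta d^{6/s}$.

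By Jensen's inequality and Eq.~\eqref{eq:moment},
\begin{align}
\E\gamma_{h,o}^2\le\Bigl(\sum_{i\in I_h}\E G_{i,o}^s\Bigr)^{2/s}\le Cd^{2/s}\,\frac{\|(\mat\Sigma_h\mat R_h^\top)_{:,o}\|_2^2}{n_h}.
\end{align}
The sum over $o$ is at most $Cd^{2/s}\tau_h^2$, so $\E\Omega\le Cd^{2/s}\Phi$.
By Markov's inequality, some realization satisfies both
\begin{align}
\label{eq:realization}
\Theta\le C\beta d^{6/s},
\qquad
\Omega\le Cd^{2/s}\Phi .
\end{align}
We fix such a realization.

\paragraph{Transformed activations.}
Put $y_{t,i}=(F_{t,i},b_t)\in\R^{s+1}$.
Define $\Z_0$ to have one anchor column for each $\nu\in\mathcal N$, and one signal column for each triple $(i,l,j)$ with $i$ in an active block $I_h$, $1\le l\le L$, and $1\le j\le m_h$:
\begin{align}
(\Z_0)_{t,\nu}=\frac{4q}3\langle\nu,b_t\rangle,
\qquad
(\Z_0)_{t,(i,l,j)}=\frac{\langle\theta_l,y_{t,i}\rangle}{1+j/m_h}.
\end{align}
This uses at most $d$ columns, and we set the remaining columns to zero.
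All columns lie in the column space of $\Y$, and hence in that of $\X$.
Let $\Pm_n$ and the limit $\Zt_0$ be given by Lemma~\ref{lem:limit}.

\paragraph{Activation error.}
For $i$ in an active block $I_h$, define
\begin{align}
\widehat F_{t,i}=\sum_{l,j}\omega^{(m_h)}_{l,j}(\Zt_0)_{t,(i,l,j)} .
\end{align}
Suppose first that $t$ is not exceptional.
If $b_t=0$, then $f_t=0$ and $\widehat F_{t,i}=F_{t,i}=0$.
Otherwise put $\eta_t=\frac43\max_\nu|\langle\nu,b_t\rangle|$.
We have
\begin{align}
\tfrac65\|b_t\|_2\le\eta_t\le\tfrac43\|b_t\|_2,
\qquad
\|b_t\|_2\le\|y_{t,i}\|_2\le\tfrac{\sqrt5}2\|b_t\|_2,
\end{align}
and so $\frac34\le\|y_{t,i}/\eta_t\|_2\le1$ for all $i$.
Every signal entry of row $t$ has magnitude at most $\eta_t$, while the largest anchor entry has magnitude $q\eta_t$.
Hence $\Delta_t=\eta_t$.
Applying Eq.~\eqref{eq:shell} to $y_{t,i}/\eta_t$ gives $|\widehat F_{t,i}-F_{t,i}|\le C\|b_t\|_2/m_h$.

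If $t$ is exceptional, then $\|y_{t,i}\|_2\le\sqrt5f_t$.
The inequality $|\tilde z|\le2|z|$ and Eq.~\eqref{eq:omega} give $|\widehat F_{t,i}-F_{t,i}|\le Cf_t\le Cdf_t/m_h$.
Combining the two cases,
\begin{align}
\label{eq:signal}
\sum_t|\widehat F_{t,i}-F_{t,i}|^2\le\frac{C\Theta}{m_h^2},
\qquad
\sum_t\|y_{t,i}\|_2^2\le C\Theta .
\end{align}

Let $\M\in\R^{d\times d'}$ have entries $\M_{(i,l,j),o}=\omega^{(m_h)}_{l,j}G_{i,o}$ and zeros in all other rows.
Then $\Zt_0\M=\sum_{h\text{ active}}\widehat{\mat F}_h\mat G_h$.
The row spaces of the $\mat G_h$ are mutually orthogonal, so
\begin{align}
\label{eq:activation-error}
\|\Zt_0\M-\Y\|_F^2
\le\sum_{h\text{ active}}\tau_h^2\|\widehat{\mat F}_h-\mat F_h\|_F^2+\sum_{h\text{ inactive}}n_h\tau_h^2
\le C(\Theta+1)\Phi .
\end{align}

\paragraph{Weight error.}
For each active block, put $\delta_{h,o}=C_1\gamma_{h,o}/m_h$.
Fix $i\in I_h$, a direction $l$, and an output $o$.
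Abbreviate $\delta=\delta_{h,o}$, $m=m_h$, and $w_j=\M_{(i,l,j),o}$.
By Eq.~\eqref{eq:omega}, $|w_j|\le\delta$.
If $\delta=0$, these weights are already zero and we keep them.
Otherwise draw $\zeta$ uniformly from $[0,1)$, independently for each $(i,l,o)$, and set
\begin{align}
W_j=\sum_{j'=1}^{j}w_{j'},
\qquad
\widetilde W_j=\delta\lfloor W_j/\delta+\zeta\rfloor,
\qquad
\tilde w_j=\widetilde W_j-\widetilde W_{j-1},
\end{align}
where $W_0=\widetilde W_0=0$.
Then $\tilde w_j\in\{-\delta,0,\delta\}$, $\E\widetilde W_j=W_j$, and $|\widetilde W_j-W_j|\le\delta$.
Let $\Mt$ be the matrix of rounded weights.
Its transpose is ternary with $\beta$ groups, since the zero weights of the anchor and padding columns may join any group.

Fix a token $t$, and write $\tilde z_j=(\Zt_0)_{t,(i,l,j)}$ and $\tilde z_{m+1}=0$.
Before rounding, these $m$ entries are either all zero or have one sign and strictly decreasing magnitude.
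Thus $\tilde z_1,\dots,\tilde z_{m+1}$ is monotone.
Summation by parts gives
\begin{align}
\Bigl|\sum_{j=1}^m(\tilde w_j-w_j)\tilde z_j\Bigr|
=\Bigl|\sum_{j=1}^m(\widetilde W_j-W_j)(\tilde z_j-\tilde z_{j+1})\Bigr|
\le\delta|\tilde z_1|\le2\delta\|y_{t,i}\|_2 .
\end{align}
For fixed $t$ and $o$, these sums are centered and independent across $(i,l)$.
By Eq.~\eqref{eq:signal},
\begin{align}
\label{eq:weight-error}
\E\|\Zt_0(\Mt-\M)\|_F^2
\le4L\sum_{h\text{ active}}\sum_{i\in I_h}\sum_o\delta_{h,o}^2\sum_t\|y_{t,i}\|_2^2
\le CL\Theta\Omega .
\end{align}
Fix a realization of $\Mt$ that satisfies this bound.

\paragraph{Combining the bounds.}
Eqs.~\eqref{eq:allocation}, \eqref{eq:realization}, \eqref{eq:activation-error}, and~\eqref{eq:weight-error}, together with $L\le C_1d^{1/s}$, give
\begin{align}
\|\Zt_0\Mt-\Y\|_F^2\le C\beta d^{9/s}\Phi\le C\beta d^{11/s}\alpha^3/d^2 .
\end{align}
The right side is positive, and $\quant(\X\Pm_n)\to\Zt_0$.
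After doubling $C$, Eq.~\eqref{eq:block} holds with $\Vt=\Mt^\top$ and $\Pm=\Pm_n$ for large $n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}
\label{app:limits}

\begin{proof}
For part~(a), note that $\|\V\|_2=\|\W\mat\Lambda\|_2$.
By the triangle inequality, the right side of Eq.~\eqref{eq:ns} is at least
\begin{align}
\frac{d\|\V\|_2^2}{4q^2}\sum_t\|\Z_{t,:}\|_\infty^2
\ge\frac{\|\V\|_2^2\|\Z\|_F^2}{4q^2}\ge\frac{\|\Y\|_F^2}{4q^2}.
\end{align}

For part~(b), let $n=256q$.
Let the rows of $\X$ be $(\xi,1,0,\dots,0)$ for $\xi\in G_n^2$, and let the layer output $\xi$.
The two singular values of $\Y$ are equal, so $\Sch_{2/3}(\Y)=4\Sch_2(\Y)/d^2$.
Also $\Sch_2(\Y)\le Tn^2/6$.
Every coordinate of a transformed token has the form $(\pm\xi_1/\lambda_1\pm\xi_2/\lambda_2\pm1/\lambda_3)/\sqrt d$, where the $\lambda_i$ are the diagonal entries of $\mat\Lambda$.
So at most eight distinct affine functions of $\xi$ occur, and they have no common zero because $\Pm$ is invertible.
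Deleting or adding duplicate columns changes neither $\Delta_t$ nor the column space of $\Zt$.
Lemma~\ref{lem:grid}(a) with $D=8$ therefore gives $T\res(\Pm)\ge T/24\ge\Sch_2(\Y)/(4n^2)$.

For part~(c), put $\Y'=\Z\M$.
We have $\sum_t\Delta_t^2\ge\|\Z\|_F^2/(q^2d)$ and $\|\Z\|_F\|\M\|_F\ge\|\Y'\|_*$, and $\Y-\Y'$ has rank at most $d$.
Hence
\begin{align}
\E\|(\Z+\mat A)\M-\Y\|_F^2
&=\|\Y-\Y'\|_F^2+\frac{\|\M\|_F^2}{12}\sum_t\Delta_t^2\\
&\ge\frac1d\Bigl(\|\Y-\Y'\|_*^2+\frac{\|\Y'\|_*^2}{12q^2}\Bigr)
\ge\frac{\|\Y\|_*^2}{d(1+12q^2)},
\end{align}
where the last step uses the Cauchy--Schwarz and triangle inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:persistent}}
\label{app:persistent}

\begin{proof}
The vectors $a,u_1,\dots,u_k$ are orthonormal and lie in the column space of $\X$.
Let $m_1,\dots,m_k\ge0$ be integers with sum at most $d-1$, and put $g=(q-\frac12)/\mu$.
Let $\Z_0$ consist of the column $qa$, the columns
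\begin{align}
z_{i,j}=g\,u_i+\frac{j-(m_i+1)/2}{m_i}\,a,
\qquad 1\le j\le m_i,
\end{align}
and zero columns up to width $d$.
Since $|(z_{i,j})_t|<q|a_t|$, the step is $\Delta_t=|a_t|$, and the first column is quantized exactly.

Hermite's identity $\sum_{j=0}^{m-1}\lfloor x+j/m\rfloor=\lfloor mx\rfloor$ implies
\begin{align}
\sum_{j=1}^m\Bigl\lfloor x+\frac{j-(m+1)/2}m+\frac12\Bigr\rfloor=\Bigl\lfloor mx+\frac12\Bigr\rfloor .
\end{align}
With any other tie-breaking, the sum of nearest integers lies between this value and its left limit in $x$.
It is therefore always within $1/2$ of $mx$.
Apply this with $x=g(u_i)_t/a_t$.
For any nearest rounding of $\Z_0$ and any $i$ with $m_i\ge1$, the vector $\hat u_i=(gm_i)^{-1}\sum_j\tilde z_{i,j}$ satisfies
\begin{align}
|(\hat u_i-u_i)_t|\le\frac{|a_t|}{2gm_i},
\qquad\text{and so}\qquad
\|\hat u_i-u_i\|_2\le\frac{\mu}{(2q-1)m_i}.
\end{align}
Put $\hat u_i=0$ if $m_i=0$.
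The matrix $aa^\top\Y+\sum_is_i\hat u_iv_i^\top$ has the form $\Zt_0\M$.
Lemma~\ref{lem:limit} and the orthonormality of the $v_i$ now give
\begin{align}
\label{eq:copies}
\inf_\Pm T\res(\Pm)\le\frac{\mu^2}{(2q-1)^2}\sum_{i:\,m_i\ge1}\frac{s_i^2}{m_i^2}+\sum_{i:\,m_i=0}s_i^2 .
\end{align}

This settles the case $k=0$.
Otherwise let $\alpha=\sum_is_i^{2/3}$ and $m_i=\lceil(d-k)s_i^{2/3}/\alpha\rceil$.
The sum of the $m_i$ is strictly less than $d$, and Eq.~\eqref{eq:copies} gives Eq.~\eqref{eq:persistent}.

It remains to prove Eq.~\eqref{eq:persistent-all} when $k>k_0=\lfloor d/2\rfloor$.
Order the $s_i$ decreasingly, apply the same allocation to $s_1,\dots,s_{k_0}$ alone, and set the other $m_i$ to zero.
The first term in Eq.~\eqref{eq:copies} is at most $4\mu^2\alpha^3/((2q-1)^2d^2)$.
Since $s_{k_0+1}^{2/3}\le\alpha/(k_0+1)$, the second is at most $s_{k_0+1}^{4/3}\alpha\le4\alpha^3/d^2$.
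\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Let $\Psi$ denote the outer maximum in Eq.~\eqref{eq:lower}.
If $\Psi=\sigma_2^2$, put $k=2$ and $n=32qd$.
Otherwise choose $K\le k\le r$ with $\Psi=k^3\sigma_k^2$, and let $n$ be the least even integer with $n\ge C_0qd/k$.

Let $T=n^r$, and let the rows of $\mat\Xi\in\R^{T\times r}$ list the points of $G_n^r$.
With $v=(n^2-1)/12$, the columns of $\mat U=\mat\Xi/\sqrt{Tv}$ are orthonormal and orthogonal to the constant vector.
Set $\X=\mat\Xi$ if $r=d$, and $\X=[\mat\Xi,\mathbf 1,\mat0]$ otherwise.
Choose $\W$ so that $\Y=\mat U\operatorname{diag}(\sigma_1,\dots,\sigma_r)$.
If $r<d$, the vector $a=\mathbf 1/\sqrt T$ gives $\Y_\perp=\Y$ and $\mu=(n-1)/(2\sqrt v)\le\sqrt3$.

Fix an invertible $\Pm$.
The residual is a sum over the columns of $\Y$, and keeping the first $k$ gives
\begin{align}
T\res(\Pm)\ge\frac{\sigma_k^2}{v}\min_{\M\in\R^{d\times k}}\frac1T\bigl\|\Zt\M-\mat\Xi_{:,1:k}\bigr\|_F^2 .
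\end{align}
Partition the tokens according to $(\xi_{k+1},\dots,\xi_r)$.
On each part, the transformed token is an affine function of $(\xi_1,\dots,\xi_k)\in G_n^k$, so Lemma~\ref{lem:grid} applies with $D=d$.

In the case $\Psi=\sigma_2^2$, this affine function has no zero.
Indeed, $\Pm$ is invertible, and the third input coordinate is either $1$ or a fixed element of $G_n$, which is nonzero because $n$ is even.
Lemma~\ref{lem:grid}(a) gives
\begin{align}
T\res(\Pm)\ge\frac{\sigma_2^2}{24v}\ge\frac{\sigma_2^2}{2048\,q^2d^2}.
\end{align}
In the other case, $n\le(C_0+2)qd/k$, and Lemma~\ref{lem:grid}(b) gives
\begin{align}
T\res(\Pm)\ge\frac{k\sigma_k^2}{8v}\ge\frac{3k^3\sigma_k^2}{2(C_0+2)^2q^2d^2}.
\end{align}
This proves the first inequality in Eq.~\eqref{eq:lower}.

Finally, $\sigma_i^{2/3}\le\Psi^{1/3}$ for $i\ge2$, and $\sigma_i^{2/3}\le\Psi^{1/3}/i$ for $i\ge K$.
Since $K\ge2$ and $\ln d\le K$,
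\begin{align}
\sum_{i=2}^r\sigma_i^{2/3}\le(K+\ln d)\,\Psi^{1/3}\le2K\Psi^{1/3}.
\end{align}
Cubing gives the second inequality.
\end{proof}

\end{document}
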